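# A Sharp Converse to Doob's Theorem for Finitely Branching Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Ghahramani showed that a completely exchangeable deep hierarchy with data in a Polish space is generated by a bounded martingale. Their hypothesis supplies latent parameters and conditionally independent siblings. We assume only that the law of the data is invariant under the automorphisms of an infinitely deep $b$-ary tree. The martingale representation still holds, provided that for finite $b$ siblings are drawn without replacement.

We then find the worst-case total variation error, on $k$ data, of the best martingale model with independent siblings. For an infinite Polish data space we compute it exactly. For a fixed alphabet of size $q\ge2$ it is asymptotic to
$$1-\exp\Big(-\frac{C_q^2k^2}{8b\log^2k}\Big)$$
as $k\to\infty$, uniformly in finite $b$. The constant $C_q\in(0,\log q)$ is a channel capacity, which we define by a limit and bound on both sides. Thus for finite alphabets the worst-case threshold is $k\asymp\sqrt b\log b$, whereas for a single layer it is $k\asymp b$.

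## 1 Introduction

A representation theorem tells a modeler what is lost by working inside a chosen family of priors. For infinitely deep hierarchies, Steinhardt and Ghahramani (2012, Theorem 2.3) showed that nothing is lost by working with martingales, as long as the model is completely exchangeable. In such a model the children of a node draw their parameters independently from a common kernel, and a datum depends only on the parameters along its path.

This assumption is stronger than indifference to the names of the nodes. Suppose each node has $b$ children, whose effects are constrained to sum to zero or who divide a fixed resource. The model may be perfectly symmetric, yet its siblings are negatively dependent. In the simplest example $b=2$, and the two halves of the tree emit the constants 0 and 1 in random order. Data from opposite halves always differ, while two conditionally i.i.d. bits differ with probability at most $1/2$.

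Earlier work treats infinite branching or a single layer. Austin and Panchenko (2014) represent symmetric arrays on infinitely branching trees of finite depth, and Jung et al. (2021) extend this to directed acyclic graphs. For $k$ out of $b$ exchangeable variables, the distance to a mixture of i.i.d. laws is at most $1-\prod_{i<k}(1-i/b)$, and at most $qk/b$ on an alphabet of size $q$ (Freedman, 1977; Diaconis and Freedman, 1980). There are versions in relative entropy (Stam, 1978; Johnson et al., 2024), for noisy observations (Han and Niles-Weed, 2024), and for row-column exchangeable arrays (Volfovsky and Airoldi, 2016). We know of no earlier sharp bound for finitely branching deep trees.

We prove the converse to Doob's theorem from symmetry alone, for every branching number, and we determine the cost of keeping siblings independent. The hardest case is that of a finite alphabet, where the rate $k/b$ fails. Depth lets about $2\log k/C_q$ data identify the child they lie under, and an observer can then notice that no child is ever repeated. Our upper bound shows that, to first order, no other test does better.

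Section 2 states the results. Appendices A and B prove the representation and the exact error formula. Appendix C studies the capacity, and Appendix D treats finite alphabets.

## 2 Models and Main Results

### 2.1 Symmetric Models and Martingale Hierarchies

For $2\le b\le\infty$, let $\mathcal T_b$ be the tree of finite words over $[b]=\{1,\dots,b\}$, where $[\infty]=\mathbb N$. Its root is $\emptyset$, and $p(v)$ is the parent of $v$. A *path* is an element $\xi\in[b]^{\mathbb N}$, and $\xi|n$ is its node at depth $n$.

A *design* $S$ is a finite list of distinct paths. Its *shape* records the depth of the least common ancestor of each pair. Two designs have the same shape exactly when an automorphism of the rooted tree carries one to the other. We say that $S$ is *separated at depth $n$* if the nodes $\xi|n$, $\xi\in S$, are distinct. We write $S_v$ for the paths of $S$ through $v$, and $d_v$ for the number of children of $v$ that $S$ visits. Then $\sum_v(d_v-1)_+=|S|-1$.

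Let $\mathcal X$ be a Polish space. A **$b$-symmetric model** $P$ is the law of an $\mathcal X$-valued process $(X_\xi)_{\xi\in[b]^{\mathbb N}}$ for which the law $P_S$ of $X_S=(X_\xi)_{\xi\in S}$ depends only on the shape of $S$. Processes are identified through their finite-dimensional laws. No measurability in $\xi$ is assumed.

The representation we seek has parameters $\theta_v$ in a standard Borel space $\Theta$, a measurable $f:\Theta\to[0,1]^{\mathbb N}$, and kernels $G,H$, such that
$$\theta_v\mid\theta_{p(v)}\sim G(\theta_{p(v)}),\qquad \mathbb E[f(\theta_v)\mid\theta_{p(v)}]=f(\theta_{p(v)}),\qquad X_\xi\mid(\theta_v)_v\sim H\Big(\lim_{n\to\infty} f(\theta_{\xi|n})\Big).\tag{1}$$
The data are independent given the parameters.

We call such a model on $\mathcal T_\infty$ a **martingale hierarchy** if, given all parameters down to depth $n$, those at depth $n+1$ are independent with the laws in (1). Let $\mathcal M$ be the class of data laws of martingale hierarchies. Each is $\infty$-symmetric, and restricts to a $b$-symmetric model on $\mathcal T_b$.

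**Theorem 2.1.** *Let $2\le b\le\infty$ and let $\mathcal X$ be Polish. Every $b$-symmetric model $P$ has a representation (1).*

*(a) If $b=\infty$, it can be taken to be a martingale hierarchy.*

*(b) If $b<\infty$, there are measurable maps $s_1,\dots,s_b:\Theta\to\Theta$ with*
$$G(\theta)=\frac1b\sum_a\delta_{s_a\theta},\qquad f=\frac1b\sum_af\circ s_a,\qquad \theta_{va}=s_{\pi_v(a)}\theta_v,$$
*where the $\pi_v$ are independent uniform permutations of $[b]$, independent of $\theta_\emptyset$.*

Completely exchangeable models are $\infty$-symmetric, so part (a) recovers the representation of Steinhardt and Ghahramani. It is an infinite-depth form of Theorem 1 of Austin and Panchenko (2014), and we follow their method. Our contribution concerns finite $b$.

### 2.2 The Cost of Independent Siblings

From now on $b$ is finite unless stated otherwise. Let $P^*\in\mathcal M$ have the root law and the $G,f,H$ of part (b), but independent siblings. With $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$, define
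$$\Delta(k,b)=\sup_{P,\ |S|\le k}\ \inf_{Q\in\mathcal M}\|P_S-Q_S\|,\qquad \Delta^*(k,b)=\sup_{P,\ |S|\le k}\|P_S-P^*_S\|.$$
The suprema run over $b$-symmetric models and designs in $\mathcal T_b$. In $\Delta$ the approximation may depend on the design, while in $\Delta^*$ one approximation serves all designs. Hence $\Delta\le\Delta^*$. Put
$$\alpha(d)=\prod_{i=0}^{d-1}\Big(1-\frac ib\Big),\qquad A(S)=\prod_v\alpha(d_v).$$

**Theorem 2.2.** *For every Polish $\mathcal X$, every $b$-symmetric $P$ and every design $S$,*
$$\|P_S-P^*_S\|\le1-A(S).$$
*If $\mathcal X$ is infinite, then for every $S$ some $b$-symmetric $P$ has $\inf_{Q\in\mathcal M}\|P_S-Q_S\|=1-A(S)$. In that case, writing $k-1=t(b-1)+r$ with $0\le r<b-1$,*
$$\Delta(k,b)=\Delta^*(k,b)=1-\alpha(b)^t\,\alpha(r+1).$$

The bound does not depend on the depths at which paths split. If all $d_v\le d$, it is at most $d(k-1)/(2b)$.

Now let $|\mathcal X|=q<\infty$. Logarithms are natural. For a design $T$ in $\mathcal T_\infty$, let $c(T)$ be the supremum of the mutual information $I(W;X_T)$, where $W$ takes finitely many values and, given $W=w$, the data follow some $Q^w\in\mathcal M$. Set $c_j=\sup_{|T|=j}c(T)$. This is the most that $j$ data can reveal about a martingale hierarchy.

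**Theorem 2.3.** *Fix $|\mathcal X|=q$ with $2\le q<\infty$. The limit $C_q=\lim_jc_j/j$ exists, is positive, and satisfies*
$$\log q-2\log\big(4e\lceil\log q\rceil\big)\le C_q\le\log q-\tfrac13\log\tfrac{2q}{q+1}.\tag{2}$$
*As $k\to\infty$, uniformly in $2\le b<\infty$, both $\Delta(k,b)$ and $\Delta^*(k,b)$ equal*
$$(1+o(1))\left(1-\exp\Big(-\frac{C_q^2k^2}{8b\log^2k}\Big)\right).$$

In particular, if $b\to\infty$ and $k\sim y\sqrt b\log b$ with $y>0$, both errors tend to $1-e^{-C_q^2y^2/2}$.

## A Martingales from Symmetry

We first record how to pass from a martingale of laws to a likelihood at infinite depth. The use of countably many bounded statistics follows Steinhardt and Ghahramani.

Embed $\mathcal X$ as a Borel subset of the cube $[0,1]^{\mathbb N}$. For a law $\rho$ on the cube, let $\Phi(\rho)\in[0,1]^{\mathbb N}$ list the integrals of all monomials. The map $\Phi$ is a homeomorphism onto a compact set. Put $H(z)=\Phi^{-1}(z)$ when this law exists and is carried by $\mathcal X$. Otherwise let $H(z)$ be a fixed law on $\mathcal X$.

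**Lemma A.1.** *Let $\rho_n$ be random laws on $\mathcal X$ such that $\Phi(\rho_n)$ is an $(\mathcal F_n)$-martingale. Then $z=\lim_n\Phi(\rho_n)$ exists almost surely, and $\mathbb E[H(z)\mid\mathcal F_n]=\rho_n$.*

*Proof.* By Doob's theorem the limit exists. By compactness it equals $\Phi(\rho_\infty)$ for a random law $\rho_\infty$ on the cube. Bounded convergence shows that $\mathbb E[\rho_\infty\mid\mathcal F_n]$ has the same moments as $\rho_n$, so the two are equal. In particular $\rho_\infty(\mathcal X)=1$ almost surely, and $H(z)=\rho_\infty$. ∎

Suppose that parameters evolve by either mechanism in Theorem 2.1. Suppose also that $f=\Phi\circ\rho$ is a martingale along paths, for a kernel $\rho$ from $\Theta$ to $\mathcal X$. If $S$ is separated at depth $n$, then the parameters along its paths continue independently below that depth. By Lemma A.1, the data generated by (1) have law
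$$\mathbb E\bigotimes_{\xi\in S}\rho(\theta_{\xi|n}).\tag{3}$$

We use de Finetti's theorem in the following form (see Austin and Panchenko, 2014, Theorem 3). An exchangeable sequence $(Y_a)$ in a Polish space is conditionally i.i.d. from the almost sure limit $\theta$ of its empirical measures. If permuting the $Y_a$ preserves their joint law with a variable $Z$, then the sequence is independent of $Z$ given $\theta$.

*Proof of Theorem 2.1.* In each case we build parameters and a kernel $\rho$, check the martingale property, and identify (3) with $P_S$.

First let $b=\infty$. Let $\Omega$ be the countable set of paths whose letters are eventually 1, and put $Y_v=(X_{v\xi})_{\xi\in\Omega}$. We may regard $Y_v$ as the sequence $(Y_{va})_{a\ge1}$. Let $\theta_v=e(Y_v)$ be the limit of the empirical measures of this sequence, with a default value when there is no limit. Thus $\Theta$ is the space of laws on $\mathcal X^\Omega$. Let $\mathcal F_n=\sigma(\theta_u:|u|\le n)$.

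Fix $v$ of depth $n$ and permute its children. This preserves the law of the data and fixes $Y_u$ for the other nodes $u$ of depth $n$. It also fixes $\theta_u$ for $|u|<n$, since at most one term changes in the sequence defining $\theta_u$. Applying de Finetti's theorem at each such $v$ shows that, given $\mathcal F_n$, the $Y_w$ with $|w|=n+1$ are independent with laws $\theta_{p(w)}$. So the parameters have independent siblings, and $G(\theta)$ is the image of $\theta$ under $e$.

Let $\rho(\theta)$ be the marginal of $\theta$ at the path $111\cdots$. Then $\rho(\theta_v)$ and $\rho(\theta_{va})$ are the conditional laws of the same datum $X_{va111\cdots}$ given $\mathcal F_n$ and $\mathcal F_{n+1}$, respectively. This is the martingale property. If $S$ is separated at depth $n$, replacing each $\xi\in S$ by $(\xi|n)111\cdots$ preserves its shape. Given $\mathcal F_n$, the data on the new design are independent with laws $\rho(\theta_{\xi|n})$. Hence (3) equals $P_S$.

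Now let $b<\infty$, and let $\lambda$ be the uniform product law on $[b]^{\mathbb N}$. Draw $\xi_1,\xi_2,\dots$ independently from $\lambda$; they are almost surely distinct. Given these paths, draw $Y_1,Y_2,\dots$ so that $(Y_1,\dots,Y_k)\sim P_{(\xi_1,\dots,\xi_k)}$ for every $k$. These laws are consistent. They are measurable in the paths because the shape is a Borel function with countably many values.

The pairs $(\xi_i,Y_i)$ are exchangeable, so they are conditionally i.i.d. from a random law $\theta_\emptyset$. By the law of large numbers its first marginal is $\lambda$. Let $\Theta$ be the set of laws on $[b]^{\mathbb N}\times\mathcal X$ with first marginal $\lambda$, and let $\rho(\theta)$ be the second marginal. Obtain $s_a\theta$ by conditioning the first letter to be $a$ and then deleting that letter. Then $\rho(\theta)=\frac1b\sum_a\rho(s_a\theta)$ for every $\theta$, which gives the identity for $f=\Phi\circ\rho$.

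Finally, let $S$ have $k$ paths and be separated at depth $n$. For $w=a_1\cdots a_n$ write $s_w=s_{a_n}\circ\dots\circ s_{a_1}$. The event that $(\xi_1,\dots,\xi_k)$ has the shape of $S$ depends only on the first $n$ letters. It has positive probability and is independent of $\theta_\emptyset$. Conditioning on it gives
$$P_S=\mathbb E\bigotimes_{i=1}^k\rho(s_{w_i}\theta_\emptyset),$$
where $(w_i)$ is independent of $\theta_\emptyset$ and uniform among lists of words of length $n$ with that shape.

In the process of part (b) we have $\theta_v=s_{g(v)}\theta_\emptyset$, where $g(va)=g(v)\pi_v(a)$ defines a uniform random automorphism. The list $(g(\xi|n))_{\xi\in S}$ has the law of $(w_i)$. So (3) again equals $P_S$. ∎

## B Exact Errors for Polish Data

We use Maclaurin's inequality in the following form. For $x_1,\dots,x_N\ge0$ and $d\le N$,
$$\sum_{a_1,\dots,a_d\text{ distinct}}x_{a_1}\cdots x_{a_d}\le\prod_{i<d}\Big(1-\frac iN\Big)\Big(\sum_ax_a\Big)^d.\tag{4}$$
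Also let $h(x)=-\log\alpha(x+1)$ for $x\in\{0,\dots,b-1\}$. This function is increasing and convex with $h(0)=0$, and so it is superadditive.

*Proof of Theorem 2.2.* The upper bound applies Freedman's comparison at every node. For the lower bound we let each datum display its own relabeled address.

Under $P^*$, each edge carries an independent uniform letter $a$ and applies $s_a$. With probability $A(S)$, sibling edges used by $S$ always carry distinct letters. Given this event, the letters have the same law as in Theorem 2.1(b). Hence $P_S^*\ge A(S)P_S$, which proves the upper bound.

Now let $\mathcal X$ be infinite and let $S$ be separated at depth $n$. Identify $b^n$ points of $\mathcal X$ with the words of length $n$. Let $P$ be the law of $X_\xi=g(\xi|n)$ for a uniform automorphism $g$.

For a node $v$ visited by $S$ and a word $w$ with $|w|=|v|\le n$, define an event $E(v,w)$ recursively. If $|v|=n$, it says that the single datum in $S_v$ equals $w$. Otherwise let $u_1,\dots,u_d$ be the visited children of $v$. Then $E(v,w)$ says that there are distinct letters $a_1,\dots,a_d$ for which every $E(u_i,wa_i)$ holds. Clearly $P(E(\emptyset,\emptyset))=1$.

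Take any $Q\in\mathcal M$. Let $\beta_v(w)$ be the probability, given $\theta_v$, that a datum below $v$ is a word of length $n$ beginning with $w$. For a child $u$ of $v$ we have $\mathbb E[\beta_u(w)\mid\theta_v]=\beta_v(w)$. Let $A_v$ be the product of $\alpha(d_u)$ over $v$ and its descendants. We claim that
$$Q(E(v,w)\mid\theta_v)\le A_v\beta_v(w).$$
Equality holds at depth $n$. At smaller depths, induction, independence of siblings and (4) give
$$Q(E(v,w)\mid\theta_v)\le\sum_{a_1,\dots,a_d\text{ distinct}}\ \prod_iA_{u_i}\beta_v(wa_i)\le A_v\beta_v(w)^d\le A_v\beta_v(w).$$
Thus $Q(E(\emptyset,\emptyset))\le A(S)$, as required.

Finally, $-\log A(S)=\sum_vh(d_v-1)$, summed over visited nodes. The arguments lie in $\{0,\dots,b-1\}$ and sum to at most $k-1$. By convexity the sum is at most $t\,h(b-1)+h(r)$. This value is attained by placing, along one path, $t$ nodes with $d_v=b$ and one with $d_v=r+1$. ∎

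## C Properties of the Capacity

In this section $|\mathcal X|=q\ge2$ is finite and designs lie in $\mathcal T_\infty$. We show that $C=C_q$ exists and satisfies (2), and then prove a strong converse and a coding theorem. Note that $c_j$ is nondecreasing, $c_j\le j\log q$, and $c_1=\log q$. By Theorem 2.1(a), every $\infty$-symmetric model belongs to $\mathcal M$.

The first lemma overcomes the anonymity of siblings by paying for an index. This idea comes from coding for shuffling channels (Shomorony and Heckel, 2019). We apply it at every level of the tree, and the costs turn out to be summable.

**Lemma C.1.** *Let $\ell=\lceil\log q\rceil$. The limit $C=\lim_jc_j/j$ exists and is positive. For every $n\ge1$,*
$$C\ge\frac{c_n-2\log(4en\ell)}n.\tag{5}$$

*Proof.* Take a design $T$ with $n$ paths and models $Q^W$ with $I(W;X_T)=I$. Note that $I\le n\ell$. Fix $r\ge1$, put $N=rn\ell$, and let $\mathbf W=(W_1,\dots,W_N)$ consist of independent copies of $W$.

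Given $\mathbf W$, let each child $i$ of the root choose an independent uniform index $J_i\in[N]$ and run an independent copy of $Q^{W_{J_i}}$. This model is $\infty$-symmetric. Let $X$ be the data on copies of $T$ below children $1,\dots,r$, and put $J=(J_1,\dots,J_r)$.

The expected number of distinct entries of $J$ is at least $r(1-r/N)$. Keeping one copy of $T$ for each distinct entry gives
$$I(\mathbf W;X\mid J)\ge r(1-r/N)I\ge r(I-1).$$
Since $J$ takes $N^r$ values, $I(\mathbf W;X)\ge I(\mathbf W;X\mid J)-r\log N$. Therefore
$$c_{rn}\ge r\big(c_n-\log(ern\ell)\big).\tag{6}$$

Iterating (6) with $r=2$ gives, for every $t\ge0$,
$$\frac{c_{2^tn}}{2^tn}\ge\frac{c_n}n-\sum_{s\ge0}\frac{\log(2^{s+1}en\ell)}{2^sn}=\frac{c_n-2\log(4en\ell)}n.$$
For large $j$, choose $n'=2^tn\in[\sqrt j,2\sqrt j)$ and apply (6) to $n'$ with $r=\lfloor j/n'\rfloor$. This yields $c_j/j\ge c_{n'}/n'-o(1)$, so $\liminf_jc_j/j$ is at least the right side of (5). Taking the upper limit in $n$ shows that $C$ exists.

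It remains to find an $n$ for which the right side of (5) is positive. We use only two symbols, 0 and 1. Given a law $\omega$ on $[0,1]$, let each child of the root independently draw $p\sim\omega$, and let the data below it be i.i.d. Bernoulli$(p)$. Observe nine data below each of $r$ children. The $r$ counts of ones are i.i.d. with law $\int\mathrm{Binomial}(9,p)\,\omega(dp)$.

The ten Bernstein polynomials of degree nine are linearly independent. So these laws form a convex set with nonempty interior in the nine-dimensional simplex. For some $\kappa>0$ and all large $r$, this set contains at least $\kappa r^3$ points at mutual sup-distance at least $r^{-1/3}$. By Chebyshev's inequality, the empirical frequencies identify the correct point except with probability at most $10r^{-1/3}$. Fano's inequality gives $c_{9r}\ge(3-o(1))\log r$, which eventually exceeds $2\log(36er\ell)$. ∎

Taking $n=1$ in (5) gives the lower bound in (2). For upper bounds we cut a design into small blocks.

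**Lemma C.2.** *Let $L\ge2$. Every design $T$ has a partition $B_0,\dots,B_r$ with $|B_0|<L$ and $L\le|B_i|<2L$ for $i\ge1$, and there are laws $\nu_i$ on $\mathcal X^{B_i}$, with the following property. For every $Q\in\mathcal M$ and $i\ge1$, the conditional law $\mu_i$ of $X_{B_i}$ given $X_{B_0},\dots,X_{B_{i-1}}$ almost surely has relative entropy $D(\mu_i\|\nu_i)\le c_{|B_i|}$.*

*Proof.* While at least $L$ paths remain, take a deepest node $v$ that carries at least $L$ of them. Each of its children carries fewer than $L$, so some set of children carries between $L$ and $2L-1$ in total. Remove those paths as a block. Let $B_0$ be what is left at the end, and number the other blocks in reverse order of removal.

Suppose $B_i$ was removed at $v$. The blocks $B_0,\dots,B_{i-1}$ avoid the children of $v$ used by $B_i$. Given $\theta_v$, their data are therefore independent of $X_{B_i}$. It follows that $\mu_i=Q'_{B_i'}$, where $B_i'$ is $B_i$ with the prefix $v$ deleted, and $Q'$ is the same hierarchy started from the posterior law of $\theta_v$. That posterior is absolutely continuous with respect to the law of $\theta_v$, so $Q'\in\mathcal M$.

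The redundancy-capacity theorem (Kemperman, 1974) states that if a family of laws on a finite set has capacity $c$, then some law $\nu$ satisfies $D(\mu\|\nu)\le c$ for every member $\mu$. Apply it to $\{Q'_{B_i'}:Q'\in\mathcal M\}$. ∎

Take $L=2$, let $\nu_0$ be uniform, and put $\nu=\bigotimes_i\nu_i$. By the chain rule,
$$I(W;X_T)\le\mathbb E\,D(Q^W_T\|\nu)\le\log q+\sum_{i\ge1}c_{|B_i|}.$$
Hence $C\le\max(c_2/2,c_3/3)$. A design of two or three paths contains a pair whose exchange preserves the shape, so the order of those two data carries no information. Thus $c_n\le n\log q-\log\frac{2q}{q+1}$ for $n=2,3$. This proves the upper bound in (2).

The next lemma adapts the Chebyshev argument of Wolfowitz (1957).

**Lemma C.3.** *For each $\eta>0$ there are numbers $\varepsilon_j\to0$ with the following property. Every design $T$ with $j$ paths admits a law $\nu$ on $\mathcal X^T$ such that*
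$$Q\big[\,Q_T(X_T)>e^{(C+\eta)j}\nu(X_T)\,\big]\le\varepsilon_j\quad\text{for all }Q\in\mathcal M.$$

*Proof.* Choose $L\ge2$ so that $c_n+\log2\le(C+\eta/2)n$ for all $n\ge L$, and apply Lemma C.2. For $i\ge1$ let $\tilde\nu_i$ be the average of $\nu_i$ and the uniform law. Let $\tilde\nu_0$ be uniform, and put $\nu=\bigotimes_i\tilde\nu_i$. Writing $\mu_0$ for the law of $X_{B_0}$, we have
$$\log\frac{Q_T(X_T)}{\nu(X_T)}=\sum_{i=0}^rZ_i,\qquad Z_i=\log\frac{\mu_i(X_{B_i})}{\tilde\nu_i(X_{B_i})}.$$
Here $Z_0\le L\log q$. For $i\ge1$, the mean of $Z_i$ given the earlier blocks is at most $(C+\eta/2)|B_i|$. Its conditional second moment is at most a constant $V=V(L,q)$, because $\tilde\nu_i\ge q^{-2L}/2$ and $t\log^2t$ is bounded on $[0,1]$.

The conditionally centered $Z_i$ are orthogonal, so their sum has variance at most $Vj$. For large $j$ the probability in question is therefore at most $Vj/(\eta j/2-L\log q)^2$. ∎

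**Lemma C.4.** *Let $0<R<C$. For each $j$ there are a design $T$ with $j$ paths, $\lceil e^{Rj}\rceil$ models in $\mathcal M$, and a decoder that identifies the model from $X_T$, with maximal error probability tending to zero as $j\to\infty$.*

*Proof.* Choose $T$ and $W$ with $I(W;X_T)/j\to C$. Let $\bar Q$ be the marginal law of $X_T$, and put
$$U=\frac1j\log\frac{Q^W_T(X_T)}{\bar Q(X_T)}.$$
Then $\mathbb EU\to C$. With $\nu$ from Lemma C.3, Markov's inequality gives $\mathbb P[\nu(X_T)>e^{\eta j}\bar Q(X_T)]\le e^{-\eta j}$. Hence $\mathbb P[U>C+2\eta]\to0$ for every $\eta>0$. Moreover, for $t>0$,
$$\mathbb P[U>\log q+t]\le\mathbb P[\bar Q(X_T)<q^{-j}e^{-tj}]\le e^{-tj}.$$
So $\mathbb E(U-C)_+\to0$. Since $\mathbb EU\to C$, it follows that $U\to C$ in probability.

Feinstein's lemma (Feinstein, 1954) provides, for every $N$ and $t>0$, a code with $N$ inputs and maximal error at most $\mathbb P[jU\le\log N+t]+e^{-t}$. Take $N=\lceil e^{Rj}\rceil$ and $t=\sqrt j$. ∎

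## D Approximation for Finite Alphabets

### Resampling the Children of One Node

Let $d\le b/2$, and draw $a_1,\dots,a_d$ from $[b]$ without replacement. Given these letters, let $Y_i\sim K_i(a_i,\cdot)$ independently, where each $K_i$ is a kernel into a finite set. Write $\bar K_i=\frac1b\sum_aK_i(a,\cdot)$. Drawing with replacement would give $Y$ the law $\bigotimes_i\bar K_i$.

Call a kernel $K$ *$\Gamma$-bounded* if $\sum_y\max_aK(a,y)\le\Gamma$. The following is a version of the estimate of Stam (1978) in which the kernels may differ.

**Lemma D.1.** *If $K_i$ is $\Gamma$-bounded for all $i>m$, then*
$$\Big\|\mathrm{Law}(Y)-\mathrm{Law}(Y_1,\dots,Y_m)\otimes\bigotimes_{i>m}\bar K_i\Big\|\le\frac{d\sqrt\Gamma}b.$$

*Proof.* By the chain rule and data processing, the relative entropy between these laws is
$$\sum_{i>m}I(Y_i;Y_{<i})\le\sum_{i>m}I(Y_i;a_{<i}).$$
Given $a_{<i}$, the probability that $Y_i=y$ is the average of $K_i(a,y)$ over the $b-i+1$ unused letters. This is a sample mean without replacement. Its expectation is $\bar K_i(y)$, and its variance is at most
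$$\frac{i-1}{(b-1)(b-i+1)}\,\bar K_i(y)\max_aK_i(a,y).$$
Bounding relative entropy by $\chi^2$ divergence gives $I(Y_i;a_{<i})\le4\Gamma(i-1)/b^2$. The sum is at most $2\Gamma d^2/b^2$, and Pinsker's inequality finishes the proof. ∎

Adding total variation errors over nodes would not give the sharp answer when the error is of constant order. We therefore use a one-sided comparison. For $\gamma\in[0,1]$ and $\delta\ge0$, say that $\mu'$ *$(\gamma,\delta)$-dominates* $\mu$ if $\mu'(E)\ge\gamma\mu(E)-\delta$ for every event $E$. This relation is preserved by applying a common kernel and by taking common mixtures. When two such relations are chained, the $\gamma$'s multiply and the $\delta$'s add.

**Lemma D.2.** *Suppose that $m$ of the kernels are arbitrary. Suppose that $n$ others have the form $(1-\varepsilon)K_i'+\varepsilon K_i''$, where $K_i',K_i''$ are kernels and $K_i'$ is $\Gamma$-bounded. Suppose that the rest are $\Gamma$-bounded. Then $\bigotimes_i\bar K_i$ $(\alpha(m),\delta)$-dominates $\mathrm{Law}(Y)$, where*
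$$\delta=\frac{d\sqrt\Gamma}b+\frac\varepsilon b\binom{m+n}2.$$

*Proof.* For each of the $n$ mixtures, toss an independent coin to select a component, and condition on the coins. Let $M$ count the arbitrary kernels together with the selected $K_i''$, and list these first.

When drawn with replacement, the first $M$ letters are distinct with probability $\alpha(M)$. Together with Lemma D.1, this shows that the conditional product law $(\alpha(M),d\sqrt\Gamma/b)$-dominates the conditional law of $Y$. Furthermore,
$$\alpha(M)\ge\alpha(m)-\frac1b\left[\binom M2-\binom m2\right].$$
Each pair counted in the bracket needs a coin of probability $\varepsilon$ to succeed. So the bracket has mean at most $\varepsilon\binom{m+n}2$. Now average over the coins. ∎

### Resampling the Whole Tree

Write $x=C^2k^2/(8b\log^2k)$. If $k\to\infty$ and $x$ stays bounded, then $k/b\to0$.

**Lemma D.3.** *If $k\to\infty$ and $x$ stays bounded, then $\Delta^*(k,b)\le(1+o(1))(1-e^{-x})$.*

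*Proof.* We sort the children of each node by the number of data they carry, and apply Lemma D.2 from the bottom of the tree upward. Fix $\eta\in(0,1/4)$ and put
$$j_0=\frac{\log k}{\log q},\qquad j_1=\frac{(2-2\eta)\log k}{C+\eta},\qquad\Gamma=2k^{2-2\eta}.$$
Since $C\le\log q$, we have $j_0\le j_1$. With $\varepsilon_j$ from Lemma C.3, let $\varepsilon=1/k+\sup_{j>j_0}\varepsilon_j$, which tends to zero. Take $k$ large enough that $\varepsilon\le1/2$, $j_0\ge1$, $j_1\le k$ and $b\ge2k$.

Fix $P$ and a design $S$ with $|S|\le k$. For a visited node $v$, let $P_v^\theta$ be the law of the data on $S_v$ when the process of Theorem 2.1(b) starts at $v$ from $\theta$. Let $Q_v^\theta$ be the corresponding law with independent siblings. If $u_1,\dots,u_d$ are the visited children of $v$, then
$$P_v^\theta=\mathbb E\bigotimes_iP_{u_i}^{s_{a_i}\theta},\qquad Q_v^\theta=\bigotimes_i\bar K_i,\qquad\text{where }K_i(a,\cdot)=Q_{u_i}^{s_a\theta}\tag{7}$$
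and the $a_i$ are drawn without replacement. There are three kinds of children.

- If $|S_{u_i}|\le j_0$, then $K_i$ has at most $k$ possible outputs, so it is $\Gamma$-bounded.
- Suppose $j_0<|S_{u_i}|\le j_1$. The laws $K_i(a,\cdot)$ come from members of $\mathcal M$ on a common design. By Lemma C.3 there is a law $\nu$ such that, for every $a$, the set $\{y:K_i(a,y)\le k^{2-2\eta}\nu(y)\}$ has $K_i(a,\cdot)$-mass at least $1-\varepsilon$. Let $K_i'(a,\cdot)$ be $K_i(a,\cdot)$ conditioned on this set. Then $K_i'\le\Gamma\nu$ and $(1-\varepsilon)K_i'\le K_i$, so $K_i$ is a mixture as in Lemma D.2. Let $n_v$ count these children.
- If $|S_{u_i}|>j_1$, we treat $K_i$ as arbitrary. Let $m_v$ count these children.

Let $\delta_v$ be the error in Lemma D.2 when $d_v\ge2$. When $d_v=1$ the two sampling schemes agree, and we set $\delta_v=0$. We claim that, for every $\theta$, the law $Q_v^\theta$ dominates $P_v^\theta$ with parameters
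$$\Big(\prod_u\alpha(m_u),\ \sum_u\delta_u\Big),$$
where $u$ runs over $v$ and its visited descendants.

At a depth where $S$ is separated, both laws equal $\rho(\theta)$. For the inductive step, replace the factors $P_{u_i}^{s_{a_i}\theta}$ in (7) by $Q_{u_i}^{s_{a_i}\theta}$ one at a time, and then apply Lemma D.2. This proves the claim.

Next we sum over the tree. For $1\le j\le k$, the nodes with $|S_u|>j$ form a finite, possibly empty, tree with at most $\lfloor k/j\rfloor$ leaves. Hence
$$\sum_v(m_v-1)_+\le\lfloor k/j_1\rfloor-1,\qquad\sum_v(m_v+n_v-1)_+\le\lfloor k/j_0\rfloor-1.$$
By superadditivity of $h$, the first inequality gives $\prod_v\alpha(m_v)\ge\alpha(\lfloor k/j_1\rfloor)$. The second gives $\sum_v\binom{m_v+n_v}2\le k^2/(2j_0^2)$. Also $\sum_{v:d_v\ge2}d_v\le2k$. Averaging over $\theta_\emptyset$, we obtain
$$\Delta^*(k,b)\le1-\alpha(\lfloor k/j_1\rfloor)+\frac{2\sqrt2\,k^{2-\eta}}b+\frac{\varepsilon k^2}{2bj_0^2}.$$

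The last two terms are $o(x)$, and hence $o(1-e^{-x})$ because $x$ is bounded. Since $k/b\to0$,
$$\alpha(\lfloor k/j_1\rfloor)=e^{-(\kappa+o(1))x},\qquad\kappa=\Big(\frac{C+\eta}{C(1-\eta)}\Big)^2>1.$$
By concavity, $1-e^{-\kappa x}\le\kappa(1-e^{-x})$. Letting $\eta\downarrow0$ completes the proof. ∎

### Detecting Repeated Children

**Lemma D.4.** *If $k\to\infty$ and $x$ stays bounded, then $\Delta(k,b)\ge(1-o(1))(1-e^{-x})$.*

*Proof.* We give each child of the root a codeword and test whether the decoded words are distinct. Fix $0<R<C$. Let $N=b$ if $b\le k^2\log k$, and let $N=k^2$ otherwise. Put
$$j=\Big\lceil\frac{\log(k^2\log k)}R\Big\rceil,\qquad m=\Big\lfloor\frac kj\Big\rfloor\sim\frac{Rk}{2\log k}.$$
For large $k$ we have $j,m\le\min(b,N)$. Lemma C.4 gives a design $T$ with $j$ paths, models $Q^1,\dots,Q^N$, and a decoder into $[N]$ with maximal error $o(1)$. Since $j\le b$, we may take $T$ to lie in $\mathcal T_b$.

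Choose $\tau:[b]\to[N]$ whose fibers differ in size by at most one. Define $P$ by dealing the letters of $[b]$ to the children of the root in uniformly random order. The child with letter $a$ runs an independent copy of $Q^{\tau(a)}$. This model is $b$-symmetric. Let $S$ consist of copies of $T$ below $m$ children, so that $|S|\le k$.

First we balance the decoder. For uniform $a$, the law of $\tau(a)$ is uniform if $N=b$, and otherwise is within $N/b\le1/\log k$ of uniform. So the law of the decoded value is within $o(1)$ of uniform. Using a maximal coupling, follow the decoder by a random correction that makes this law exactly uniform and changes the value with probability $o(1)$.

Let $K(a,\cdot)$ be the law of the corrected output given the letter $a$. Then $\bar K$ is uniform and $\frac1b\sum_aK(a,\tau(a))\to1$. By Cauchy–Schwarz,
$$\gamma:=\frac1b\sum_a\sum_zK(a,z)^2\to1.$$
Decode the $m$ copies of $T$ with independent corrections, and let $E$ be the event that the outputs are distinct. Put $\beta=\prod_{i<m}(1-i/N)$.

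Under any $Q\in\mathcal M$ the outputs are i.i.d. given $\theta_\emptyset$, so $Q(E)\le\beta$ by (4).

Under $P$, a given pair of outputs agrees with probability $(b/N-\gamma)/(b-1)$. This is $o(1/b)$ if $N=b$, and at most $2/k^2$ otherwise. Since $m^2=O(b)$ and $m=o(k)$, a union bound gives $P(E)\to1$.

Finally we compare $P(E)$ with $\beta$. If the $m$ letters are drawn with replacement, the outputs are i.i.d. uniform and $E$ has probability exactly $\beta$. With probability $\alpha(m)$ the letters are distinct, and then the outputs have their law under $P$. Given any other pattern of equalities, some fixed pair shares a uniform letter, so $E$ has conditional probability at most $1-\gamma$. Thus
$$\beta\le\alpha(m)P(E)+(1-\alpha(m))(1-\gamma).$$
Total variation also bounds randomized tests. So for every $Q\in\mathcal M$,
$$\|P_S-Q_S\|\ge P(E)-\beta\ge(1-\alpha(m))\big(P(E)-1+\gamma\big)=(1-o(1))(1-\alpha(m)).$$
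Now $\alpha(m)\le e^{-m(m-1)/(2b)}=e^{-(R^2/C^2+o(1))x}$, and $1-e^{-\kappa x}\ge\kappa(1-e^{-x})$ for $0\le\kappa\le1$. Let $R\uparrow C$. ∎

*Proof of Theorem 2.3.* The assertions about $C_q$ were proved in Appendix C. For uniformity in $b$, it is enough that every sequence of pairs $(k,b)$ with $k\to\infty$ has a subsequence along which the formula holds. Lemmas D.3 and D.4 settle the case of bounded $x$. So assume that $x\to\infty$ and that $b$ either tends to infinity or is constant. Since $\Delta\le\Delta^*\le1$, we need only show that $\Delta\to1$.

Suppose $b\to\infty$. Fix $y>0$ and put $k'=\lfloor y\sqrt b\log b\rfloor$. Eventually $k\ge k'$, so by Lemma D.4,
$$\liminf\Delta(k,b)\ge\liminf\Delta(k',b)\ge1-e^{-C^2y^2/2}.$$
Now let $y\to\infty$.

Suppose $b$ is constant. Put $t=\lfloor k/b\rfloor$ and choose $n$ with $b^n\ge t$. Let each node of depth $n$ independently select one child uniformly. Set the data to 1 below selected children and to 0 elsewhere. This model is $b$-symmetric. Observe one datum below each child of $t$ nodes of depth $n$. Each of the $t$ groups then contains exactly one 1.

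Under a martingale hierarchy, given the parameters at depth $n$, the groups are independent and each is i.i.d. A group contains exactly one 1 with conditional probability at most $\max_pbp(1-p)^{b-1}\le1/2$. Hence $\Delta(k,b)\ge1-2^{-t}\to1$. ∎

Two limits of these results deserve mention. We have no closed form for $C_q$, although (2) shows that $C_q=\log q-O(\log\log q)$ as $q\to\infty$, and the $o(1)$ in Theorem 2.3 is proved only for fixed $q$. Also, that theorem concerns the worst design, with no bound on its depth. The sharp finite-alphabet error for a fixed depth greater than one, or for paths drawn from a given tree prior, is not determined here.
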